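# Stabilization and Exact Controllability of a Magnetizable Piezoelectric Beam by a Single Voltage Applied at the Clamp

Claude

*Autonomous unpublished manuscript*

**Abstract.** A magnetizable piezoelectric cantilever carries an acoustic wave and an electromagnetic wave. In the standard model the voltage is applied at the free end, and it gives exponential stability only for certain rational ratios of the two wave speeds. It is shown here that this obstruction comes from the position of the leads. With the leads at the clamp, one resistor exponentially stabilizes every homogeneous beam in which sound is slower than light, $\alpha/\rho<\beta/\mu$, and the voltage controls such a beam exactly in a sharp time. For irrational speed ratios this inequality is also necessary. For graded beams, with coefficients of bounded variation and absolutely continuous coupling, the control cost stays bounded as the permeability vanishes if and only if the electrostatic model is exactly controllable. This holds in any time beyond the acoustic round trip. Every exactly controllable beam in this class is exponentially stabilized by an observer-based controller with one actuator and one scalar non-collocated sensor. For homogeneous beams with $\alpha/\rho<\beta/\mu$, the order-reduced Finite Difference model of this loop decays uniformly on all meshes.

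## I. Introduction

A piezoelectric beam is a strip of ceramic, such as PZT, coated with two electrodes. A voltage across the electrodes stretches the strip, and stretching the strip drives a current. Its appeal is that vibrations can be controlled through a pair of wires, with no mechanical actuator.

The electrostatic approximation supports this picture. It yields one wave equation, which for a homogeneous beam is exactly controllable by the voltage. When the magnetic field is retained, the electrodes become a transmission line, and an electromagnetic wave couples to the acoustic one. Morris and Özer [1] found that exact controllability is then lost for almost all material constants, however small the permeability. This paper shows that the loss depends on where the wires are attached.

### A. The PDE Model and Known Results

Let $w(x,t)$ be the longitudinal displacement and $p(x,t)$ the charge, for $0<x<L$. With density $\rho$, elastic stiffness $\alpha_1$, impermittivity $\beta$, permeability $\mu$ and piezoelectric coefficient $\gamma$, set

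$$
M=\begin{bmatrix}\rho&0\\0&\mu\end{bmatrix},\qquad A=\begin{bmatrix}\alpha&-\gamma\beta\\-\gamma\beta&\beta\end{bmatrix},\qquad \alpha=\alpha_1+\gamma^2\beta. \tag{1}
$$

Put $v=\dot w$, $I=\dot p$ and $(N,V)^{\rm T}=A(w_x,p_x)^{\rm T}$. Up to signs and geometric factors, $N$ is the axial force, $I$ is the current along the electrodes, and $V$ is the voltage across them. For $z=(v,I,N,V)^{\rm T}$, the equations $M(\ddot w,\ddot p)^{\rm T}=(N,V)^{\rm T}_x$ of [1] become

$$
H\dot z=Jz_x,\qquad H=\begin{bmatrix}M&0\\0&A^{-1}\end{bmatrix},\qquad J=\begin{bmatrix}0&\mathrm{Id}\\ \mathrm{Id}&0\end{bmatrix}. \tag{2}
$$

The wave speeds $c_1\le c_2$ are the square roots of the eigenvalues of $M^{-1}A$.

A beam is *homogeneous* if its five coefficients are positive constants, in which case $c_1<c_2$. More generally, it is *graded* if $\gamma$ is absolutely continuous and $\rho,\alpha_1,\beta,\mu$ have bounded variation (BV) and positive lower bounds. End values of coefficients are one-sided limits. Expressions such as $I(0)$ and $v(L)$ denote boundary traces, which are functions of time.

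The standard cantilever has the boundary conditions

$$
w(0)=p(0)=0,\qquad N(L)=0,\quad V(L)=u. \tag{3}
$$

For a homogeneous beam, current feedback in (3) gives exponential stability only if $c_1/c_2$ is a ratio of integers of opposite parity. A ratio of odd integers produces undamped modes, and an irrational ratio excludes exponential stabilization [1]. Polynomial decay holds under Diophantine conditions [2].

Later work adds a mechanical controller [3], adds distributed memory terms [4], or works with strong stability [5]. Özer, Rasaq and Khalilullah [6] introduced a non-collocated design for a free-free beam. It uses two actuators at one end and measures both fields at the other. They also proposed an order-reduced discretization and left its uniform stability to future work.

### B. The Closed-loop Model Wired at the Clamp

The condition $p=0$ marks the end at which no charge leaves the electrodes. Thus (3) describes leads attached to the free end. Attaching them to the clamp changes neither (2) nor the mechanical supports, and gives

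$$
w(0)=0,\quad V(0)=u,\qquad N(L)=0,\quad p(L)=0. \tag{4}
$$

In terms of $z$, these conditions are $v(0)=0$, $V(0)=u$ and $N(L)=I(L)=0$. Let $P=N+\gamma V=\alpha_1w_x$. The state space is $\mathcal H=L^2(0,L)^4$, with

$$
\|z\|^2=2E=\int_0^L z\cdot Hz\,dx=\int_0^L\Big(\rho v^2+\mu I^2+\frac{P^2}{\alpha_1}+\frac{V^2}{\beta}\Big)dx. \tag{5}
$$

The initial state is denoted by $z^0$, and $|\cdot|_T$ is the norm of $L^2(0,T)$ or $L^2(0,T;\mathcal H)$. If $z$ solves (2) and $H\dot{\tilde z}=J\tilde z_x+Hf$, then

$$
\frac{d}{dt}\langle z,\tilde z\rangle=\big[z\cdot J\tilde z\big]_0^L+\langle z,f\rangle. \tag{6}
$$

The simplest controller is a resistor across the leads,

$$
u=kI(0),\qquad k>0. \tag{7}
$$

**Lemma 1.** *Solutions of (2) satisfy $\dot E=[vN+IV]_0^L$. Under (4) and (7), $\dot E=-kI(0)^2$.*

*Proof.* Take $\tilde z=z$ in (6). ∎

Solutions of (2), (4) with $u=0$ are called *free*. By duality, exact controllability in $\mathcal H$ with $u\in L^2(0,T)$ is equivalent to

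$$
\|z^0\|\le C\,|I(0)|_T\quad\text{for all free solutions.} \tag{8}
$$

Existence and trace regularity are established in Section V.

### C. Non-collocated Observer and Error System

Suppose that nothing is measured at the clamp. The only measurement is the scalar tip signal $y=v(L)+\theta V(L)$, with a fixed $\theta\neq0$. For gains $k,\ell>0$, let $\hat z$ solve (2) with

$$
\begin{aligned}
&\hat v(0)=0,\qquad \hat V(0)=u:=k\hat I(0),\\
&\hat N(L)=-\ell(\hat y-y),\qquad \hat I(L)=-\ell\theta(\hat y-y),
\end{aligned} \tag{9}
$$

where $\hat y=\hat v(L)+\theta\hat V(L)$. The error $e=\hat z-z$ solves (2) with

$$
e_v(0)=e_V(0)=0,\qquad e_N(L)=-\ell e_y,\quad e_I(L)=-\ell\theta e_y, \tag{10}
$$

where $e_y=\hat y-y$. By Lemma 1, its energy satisfies $\dot E_e=-\ell e_y^2$.

### D. Contributions

The basic hypothesis for homogeneous beams is

$$
\alpha/\rho<\beta/\mu. \tag{11}
$$

Actual materials satisfy it by many orders of magnitude.

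1. Under (11), one voltage gives exponential stability and exact controllability in a sharp time, with no arithmetic condition. For irrational $c_1/c_2$, (11) is also necessary (Theorem 4).
2. For graded beams wired as in (4), and for times beyond the acoustic round trip, exact controllability holds uniformly as $\mu\to0$ precisely when it holds for the electrostatic model (Theorem 8). With the wiring (3), all these beams have uncontrollable modes along a sequence $\mu\to0$ (Theorem 9).
3. The single-input, single-output controller (9) exponentially stabilizes every exactly controllable graded beam, for all positive gains (Theorem 11).
4. For homogeneous beams satisfying (11), the order-reduced closed loops decay uniformly on arbitrary meshes (Theorem 13).

The mechanism is the conversion of one wave into the other upon reflection, which is familiar from thermoelasticity [7]. Abstract stability and controllability criteria for systems with several travel times are given in [8]–[10]. To our knowledge, it had not been noticed that a one-voltage piezoelectric beam can meet them for all physical constants. Those criteria also do not address the singular limit $\mu\to0$.

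We use sidewise energy estimates as in [11], duality as in [12], and the passage from observability to decay of [13]. The observer follows the pattern of [6], [14], and the discretization is that of [15].

## II. Exponential Stability by a Lyapunov Approach

In this section the beam is homogeneous. Let $B=JH$, so that (2) reads $z_x=B\dot z$. If $S$ and $SB$ are constant symmetric matrices, then

$$
\partial_t(z\cdot SBz)=\partial_x(z\cdot Sz). \tag{12}
$$

The choice $S=J$ gives the energy law, and $S=H$ gives the usual multiplier identity. The proof rests on a third choice, $S=JH^{-1}J$, for which $SB=J$.

Condition (11) is exactly what allows a number $\lambda$ with

$$
\frac{\alpha_1}{\rho}<\lambda<\min\Big\{\frac{\alpha}{\rho},\ \frac{\alpha_1\beta}{\alpha\mu}\Big\}.
$$

Fix one and define

$$
Q=JH^{-1}J-\lambda H=\operatorname{diag}\big(A-\lambda M,\ M^{-1}-\lambda A^{-1}\big).
$$

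**Lemma 2.** *Assume (11). Then $Q$ is positive definite on $\{I=N=0\}$ and negative definite on $\{v=I=V=0\}$. Consequently, for some $a_0,a_1>0$,*

$$
\begin{aligned}
z\cdot Qz&\ge a_0\,z\cdot Hz-a_1(I^2+N^2)&&\text{for all }z,\\
-z\cdot Qz&\ge a_0\,z\cdot Hz-a_1(I^2+V^2)&&\text{if }v=0.
\end{aligned} \tag{13}
$$

*Proof.* The diagonal entries of $A^{-1}$ are $1/\alpha_1$ and $\alpha/(\alpha_1\beta)$. On the two subspaces, $z\cdot Qz$ therefore equals

$$
(\alpha-\lambda\rho)v^2+\Big(\frac1\mu-\frac{\lambda\alpha}{\alpha_1\beta}\Big)V^2
\qquad\text{and}\qquad\Big(\frac1\rho-\frac{\lambda}{\alpha_1}\Big)N^2.
$$

The signs follow from the choice of $\lambda$. Young's inequality on the remaining terms gives (13). ∎

Define

$$
\psi_1=\int_0^L\big[vN+IV-\lambda(\rho vw_x+\mu Ip_x)\big]dx,\qquad
\psi_2=\int_0^Lx(\rho vw_x+\mu Ip_x)\,dx.
$$

The integrands are $\frac12z\cdot QBz$ and $\frac x2\,z\cdot HBz$. Put $\psi=\psi_2-(2L/a_0)\psi_1$, and choose $C_1$ with $|\psi|\le C_1E$. The Lyapunov function is

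$$
\mathcal L=E+\delta\psi,\qquad \delta=\min\Big\{\frac1{2C_1},\ \frac{ka_0}{La_1(1+k^2)}\Big\}.
$$

It satisfies $E/2\le\mathcal L\le3E/2$.

**Lemma 3.** *Assume (11). Let $z$ solve (2) with $v(0)=0$, and put $d^2=N(L)^2+I(L)^2$. Then*

$$
\dot\psi\le-E-\frac L2(z\cdot Hz)(L)+\frac{La_1}{a_0}\big(I(0)^2+V(0)^2+d^2\big). \tag{14}
$$

*If also $V(0)=kI(0)$, then*

$$
\dot{\mathcal L}\le-\tfrac23\delta\,\mathcal L+Cd^2. \tag{15}
$$

*Proof.* By (12),

$$
\dot\psi_1=\tfrac12[z\cdot Qz]_0^L,\qquad \dot\psi_2=\tfrac L2(z\cdot Hz)(L)-E.
$$

Apply the first inequality of (13) at $L$ and the second at $0$ to obtain (14).

If $V(0)=kI(0)$, Lemma 1 and Young's inequality give

$$
\dot E\le-kI(0)^2+\tfrac{\delta L}{2}(z\cdot Hz)(L)+Cd^2.
$$

Add $\delta$ times (14). By the choice of $\delta$, the coefficient of $I(0)^2$ is nonpositive. ∎

**Theorem 4.** *Consider a homogeneous beam (2), (4), and let $T_*=2L/c_1+2L/c_2$.*

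*(a) If (11) holds, then for every $k>0$ the feedback (7) gives $E(t)\le3E(0)e^{-2\delta t/3}$.*

*(b) If (11) holds, the beam is exactly controllable in time $T$ if and only if $T\ge T_*$.*

*(c) Suppose that (11) fails and $c_1/c_2$ is irrational. Then there are no $T,C>0$ and $r<1$ such that every $z^0$ admits a control with $|u|_T\le C\|z^0\|$ and $\|z(\cdot,T)\|\le r\|z^0\|$. In particular, the beam is not exactly controllable, and (7) does not stabilize it exponentially.*

*Proof.* Part (a) is (15) with $d=0$.

For the other parts we compute the time-harmonic solutions $e^{i\omega t}\exp(i\omega xB)\Phi$, with $\Phi\in\mathbb C^4$. Choose $M$-orthonormal vectors satisfying $AX_j=c_j^2MX_j$:

$$
X_1=\Big(\frac{\xi}{\sqrt\rho},\frac{\eta}{\sqrt\mu}\Big),\qquad X_2=\Big(\frac{-\eta}{\sqrt\rho},\frac{\xi}{\sqrt\mu}\Big),\qquad \xi^2+\eta^2=1.
$$

Here $\xi\eta\ne0$ because $\gamma\neq0$, and

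$$
\beta/\mu-\alpha/\rho=(\xi^2-\eta^2)(c_2^2-c_1^2).
$$

The pair $X_j\cdot M(v,I)$, $X_j\cdot(N,V)$ solves a scalar wave system with speed $c_j$. Write $\vartheta_j=\omega L/c_j$. If $v(0)=V(0)=0$, it follows that

$$
\begin{aligned}
I(L)&=(\eta^2\cos\vartheta_1+\xi^2\cos\vartheta_2)I(0)+\frac{i\xi\eta}{\sqrt{\rho\mu}}\Big(\frac{\sin\vartheta_1}{c_1}-\frac{\sin\vartheta_2}{c_2}\Big)N(0),\\
N(L)&=i\xi\eta\sqrt{\rho\mu}\,(c_1\sin\vartheta_1-c_2\sin\vartheta_2)I(0)+(\xi^2\cos\vartheta_1+\eta^2\cos\vartheta_2)N(0).
\end{aligned} \tag{16}
$$

(b) For a free solution, integrating (14) gives

$$
(T-2C_1)E\le(La_1/a_0)\,|I(0)|_T^2.
$$

So (8) holds for large $T$. Every eigenfrequency is a zero of the determinant of (16), which is

$$
2\xi^2\eta^2+(\xi^4+\eta^4)\cos\vartheta_1\cos\vartheta_2-\xi^2\eta^2\Big(\frac{c_1}{c_2}+\frac{c_2}{c_1}\Big)\sin\vartheta_1\sin\vartheta_2.
$$

This is a finite sum of exponentials in $\omega$, and the extreme terms $e^{\pm i\omega T_*/2}$ have positive coefficients. By the eigenfunction expansion, $I(0)$ satisfies the corresponding difference equation in time. That equation expresses the value at $t$ through finitely many values in $[t-T_*,\,t-2L/c_2]$. Hence $|I(0)|_T\le C_T|I(0)|_{T_*}$ for every $T$, and (8) holds at $T=T_*$.

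Conversely, suppose that (8) holds. By Lemma 12, the eigenfrequencies $\Omega_n$ are simple and $(e^{i\Omega_nt})$ is a Riesz sequence in $L^2(0,T)$. The upper density of such a sequence of frequencies is at most $T/2\pi$ [16].

The form domains $\{w(0)=p(L)=0\}$ and $\{w(0)=p(0)=0\}$ share a subspace of codimension one in each. The second problem decouples, with frequencies $(n+\frac12)\pi c_j/L$. By the min-max principle, the two counting functions differ by a bounded amount. Thus $(\Omega_n)$ has density $T_*/2\pi$, and $T\ge T_*$.

(c) Now $\eta^2/\xi^2\ge1>c_1/c_2$, so some angle $\vartheta_2$ satisfies

$$
(\eta/\xi)^4\cos^2\vartheta_2+(c_1/c_2)^2\sin^2\vartheta_2=1.
$$

Hence there is a pair $(\vartheta_1,\vartheta_2)$ at which both coefficients of $N(0)$ in (16) vanish. By Kronecker's theorem, $(\omega L/c_1,\omega L/c_2)$ approaches this pair modulo $2\pi$ along a sequence of $\omega$.

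Let $\tilde z$ be the time-harmonic solution with $\Phi=(0,0,1,0)$. It has $\|\tilde z\|^2=L/\alpha_1$ and $\tilde v(0)=\tilde I(0)=\tilde V(0)=0$, while $\tilde N(L),\tilde I(L)\to0$. Start the controlled beam from $\tilde z(\cdot,0)$. The Hermitian form of (6) and Lemma 12 give

$$
\big|\langle z,\tilde z\rangle(T)-L/\alpha_1\big|\le o(1)\,(1+|u|_T).
$$

Bounded controls therefore cannot contract these states by a fixed factor. Taking real and imaginary parts proves (c). ∎

## III. Graded Beams and the Electrostatic Limit

Let $\mu=\varepsilon^2m(x)$ with $0<\varepsilon\le1$, where $m$ and the other graded coefficients are fixed. Constants in this section do not depend on $\varepsilon$.

At $\varepsilon=0$ we have $V\equiv u$, and both wirings reduce to the same electrostatic model:

$$
\rho\ddot w=(\alpha_1w_x-\gamma u)_x,\qquad w(0)=0,\quad(\alpha_1w_x-\gamma u)(L)=0. \tag{17}
$$

Let $\varphi_n$ be its modes, with frequencies $\omega_n$ and $\int\rho\varphi_n^2=1$. In modal coordinates,

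$$
\ddot w_n+\omega_n^2w_n=b_nu,\qquad b_n=\int_0^L\gamma\varphi_n'\,dx.
$$

Throughout, fix $T>T_e:=2\int_0^L\sqrt{\rho/\alpha_1}\,dx$.

The functional $\psi_1$ relied on constant coefficients. Instead, we follow the fast wave from the clamp to the tip, where it reveals the tip velocity. We then follow the whole solution back from the tip.

**Lemma 5.** *Let $G(x)$ be symmetric, with $K^{-1}\le G\le K$ and total variation at most $K$. Let $R(x)$ be bounded, with $GR$ symmetric and with spectral radius at most $s(x)$. Suppose that $Z$ is smooth in $t$, is BV in $x$, and satisfies $dZ=R\dot Z\,dx+d\Theta$ as measures in $x$. Then, for $\tau=\int_0^Ls$ and all $x,x'$,*

$$
\|Z(x,\cdot)\|_{L^2(a+\tau,b-\tau)}\le C_K\Big(\|Z(x',\cdot)\|_{L^2(a,b)}+\int_0^L\|d\Theta\|_{L^2(a,b)}\Big). \tag{18}
$$

*Proof.* By symmetry take $x>x'$. Let $F(x)^2$ be the integral of $Z\cdot GZ$ over the time window $(a+\int_{x'}^xs,\ b-\int_{x'}^xs)$. We have

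$$
2Z\cdot GR\dot Z=\partial_t(Z\cdot GRZ),\qquad |Z\cdot GRZ|\le s\,Z\cdot GZ.
$$

The shrinking of the window therefore absorbs the contribution of $R\dot Z$. What remains is

$$
dF\le C_K\big(F(x-)\,|dG|+\|d\Theta\|\big).
$$

This also holds across jumps, by the triangle inequality. Grönwall's inequality for measures gives (18). ∎

We record two consequences. First, consider

$$
H\dot z=Jz_x+Hf,\qquad f=0\ \text{ for }t\notin(0,T). \tag{19}
$$

Lemma 5 applies to $Z=(v,\varepsilon I,N,V)$ with $G=\operatorname{diag}(\rho,m,A^{-1})$ and $s=1/c_1$. The source contributes at most $C|f|_T$, and $\tau\to T_e/2$ as $\varepsilon\to0$. Averaging (18) over $x'$ gives, for smooth solutions defined for all times,

$$
\sup_x|(v,\varepsilon I,N,V)(x)|_T\le C\Big(\sup_t\|z(\cdot,t)\|+|f|_T\Big). \tag{20}
$$

Second, apply Lemma 5 to (17) with $u=0$. It shows that $|\dot w(L)|_T^2$ is comparable to the energy. Hence the $\varphi_n$ are uniformly bounded, $|\varphi_n(L)|$ is bounded below, and $(e^{\pm i\omega_nt})$ is a Riesz sequence in $L^2(0,T)$.

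**Lemma 6.** *Suppose that $\gamma(L)\ne0$. There is $\kappa\in C_c^\infty(0,L)$ such that, for small $\varepsilon$, all solutions of (19), (4) with $u=0$ satisfy*

$$
\|z^0\|\le C\Big(|I(0)|_T+|f|_T+\Big|\int_0^L\rho\kappa v\,dx\Big|_T\Big). \tag{21}
$$

*Proof.* By density we may take $z$ smooth in time. Put $\mathcal N=\|z^0\|+|f|_T$. The left side of (20) is at most $C\mathcal N$.

*Step 1: the fast variables.* For small $\varepsilon$, the implicit function theorem gives a solution of

$$
g=\gamma+\varepsilon^2\frac{\alpha_1m}{\rho}\,g\chi,\qquad \chi=\frac1\beta+\frac{\gamma(\gamma-g)}{\alpha_1}.
$$

It has the form $g=\gamma+\varepsilon^2g_1$, where $g_1$ is a smooth function of $\varepsilon^2$ and of the coefficient values. Thus $g_1$ and $\chi$ are uniformly bounded in BV, and $\chi$ has a positive lower bound. The two equations say that

$$
(-g,\,1)A^{-1}=\chi\,(-g\mu/\rho,\,1).
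$$

We also have $(-g\mu/\rho,\,1)M=\mu(-g,\,1)$.

Given $\delta_0>0$, choose $\kappa\in C_c^\infty(0,L)$ with $\|\gamma'-\rho\kappa\|_{L^1}\le\delta_0$. Define

$$
r=\int_0^x\rho\kappa v,\qquad q=I-gv+r,\qquad Y=\frac1\varepsilon\Big(V-\frac{g\mu}{\rho}N\Big).
$$

The two row identities turn (19) into

$$
\begin{aligned}
dq&=\varepsilon\chi\dot Y\,dx+f_1\,dx-(\gamma'-\rho\kappa)v\,dx-\varepsilon^2v\,dg_1,\\
dY&=\varepsilon m\dot q\,dx+f_2\,dx-\varepsilon m\dot r\,dx-\varepsilon N\,d(gm/\rho).
\end{aligned} \tag{22}
$$

Here $f_1=-\chi(f_V-g\mu f_N/\rho)$ and $f_2=-\varepsilon m(f_I-gf_v)$. Both are bounded in space-time $L^2$ by $C|f|_T$. Moreover,

$$
\dot r=\kappa N-\int_0^x\kappa'N+\int_0^x\rho\kappa f_v,
$$

so $\sup_x|\dot r|_T\le C_\kappa\mathcal N$.

*Step 2: from the clamp to the tip.* Apply Lemma 5 to $(q,Y)$, with $G=\operatorname{diag}(m,\chi)$ and $s=\varepsilon\sqrt{m\chi}$. At the clamp, $q=I(0)$ and $|Y|_T\le C\varepsilon\mathcal N$. At the tip, the conditions $I(L)=N(L)=0$ give

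$$
q=-g(L)v(L)+r(L),\qquad Y=V(L)/\varepsilon.
$$

Since $g(L)\to\gamma(L)\neq0$, we obtain

$$
\|(v,V)(L)\|_{L^2(C\varepsilon,\,T-C\varepsilon)}\le C\big(|I(0)|_T+|f|_T+|r(L)|_T+(\delta_0+C_\kappa\varepsilon)\mathcal N\big), \tag{23}
$$

with $C$ independent of $\kappa$.

*Step 3: back from the tip.* Apply Lemma 5 to the full system with $x'=L$. Because $T>T_e$, the remaining window contains a fixed interval around $T/2$ when $\varepsilon$ is small. Integrate the squared estimate in $x$ and use $\|z^0\|\le\|z(\cdot,t)\|+\sqrt T|f|_T$. This bounds $\|z^0\|$ by a fixed multiple of the right side of (23). Choose $\delta_0$ small, and then $\varepsilon$ small, to absorb its last term. ∎

**Lemma 7.** *Let $\varepsilon\to0$ along a sequence.*

*(a) Let $z_\varepsilon$ solve (19), (4) with $u=0$, with bounded initial energy and with $|f_\varepsilon|_T\to0$. Along a subsequence, $(v,P,V)$ converges weak-$*$ in $L^\infty(0,T;L^2)$ to $(\dot W,\alpha_1W_x,0)$, where $W=\sum W_n\varphi_n$ is a free solution of (17). The initial values of $v$ and $P$ converge weakly to those of the limit, and $I(0)\to-\sum b_n\dot W_n$ in distributions.*

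*(b) Suppose that $u_\varepsilon$ steers a fixed $z^0$ to rest at time $T$ and that $u_\varepsilon\rightharpoonup u$ in $L^2(0,T)$. Then $u$ steers (17) to rest from the same initial $(w,\dot w)$.*

*Proof.* (a) The functions $v,P,V,\varepsilon I$ are bounded in $L^\infty(0,T;L^2)$. Up to terms that vanish with $f_\varepsilon$, the equations are

$$
\rho\dot v=N_x,\qquad \frac{\dot P}{\alpha_1}=v_x,\qquad V_x=\varepsilon m\,\partial_t(\varepsilon I),\qquad I_x=\partial_t\Big(\frac V\beta+\frac{\gamma P}{\alpha_1}\Big).
$$

After integration against a test function of time, $v,N,V$ are bounded in $H^1(0,L)$. Their boundary conditions therefore pass to the limit. The third equation and $V(0)=0$ give $V\rightharpoonup0$. The first two give (17), and also weak equicontinuity of $v$ and $P$ in time. Integrating the fourth over $(0,L)$ gives the limit of $I(0)$.

(b) The modes of the full beam solve

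$$
(w,p)'=A^{-1}(N,V),\qquad N'=-\omega^2\rho w,\qquad V'=-\omega^2\varepsilon^2mp,
$$

with $w(0)=V(0)=0$. This ODE depends continuously on $(\omega,\varepsilon)$, including at $\varepsilon=0$. There the matrix of $(N,p)(0)\mapsto(N,p)(L)$ is triangular. Its diagonal entries are $1$ and the Sturm–Liouville shooting function of (17), which changes sign at each $\omega_n$.

For each $n$, the full beam therefore has modes whose frequencies tend to $\omega_n$ and for which

$$
(w,p,N,V)\to\Big(\varphi_n,\ -\int_x^L\gamma\varphi_n',\ \alpha_1\varphi_n',\ 0\Big)\quad\text{uniformly.}
$$

Use the corresponding free solutions in (6) and pass to the limit. This gives

$$
(\dot w_n-i\omega_nw_n)\big|_{t=0}=-b_n\int_0^Tu\,e^{i\omega_nt}dt\qquad\text{for all }n. \tag{24}
$$

These are the conditions for $u$ to steer (17) to rest. ∎

**Theorem 8.** *Consider a graded beam with $\mu=\varepsilon^2m$, and let $T>T_e$. The following are equivalent.*

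*(i) The electrostatic model (17) is exactly controllable in its energy space in time $T$.*

*(ii) $\gamma(L)\ne0$, and $b_n\ne0$ for all $n$.*

*(iii) There are $\varepsilon_0,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every state of (2), (4) can be steered to rest in time $T$ with*

$$
\int_0^T\big(u(t)^2+E(t)\big)dt\le C\,E(0).
$$

*These conditions hold whenever $\gamma$ is a nonzero constant. When they hold, and $z^0$ is fixed with $V^0=0$, the null controls of minimal $L^2$ norm converge strongly in $L^2(0,T)$ to that of (17).*

*Proof.* (i)⇔(ii). The $\varphi_n$ are uniformly bounded and orthonormal, so $\int\gamma'\varphi_n\to0$. Therefore

$$
b_n=\gamma(L)\varphi_n(L)-\int_0^L\gamma'\varphi_n\,dx
$$

is bounded, and (ii) is equivalent to $\inf|b_n|>0$. By (24) and the Riesz property, this is equivalent to (i). The same formula settles the case of constant $\gamma$.

(ii)⇒(iii). We claim that, for small $\varepsilon$, the solutions in Lemma 6 satisfy

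$$
\|z^0\|\le C\big(|I(0)|_T+|f|_T\big). \tag{25}
$$

Otherwise there is a sequence with $\varepsilon\to0$, $\|z^0\|=1$ and $|I(0)|_T+|f|_T\to0$. Lemma 7(a) gives $\sum b_n\dot W_n=0$ on $(0,T)$, so $W=0$ by the Riesz property. The function $\int\rho\kappa v\,dx$ is bounded in $H^1(0,T)$ and tends weakly to zero. Hence it tends to zero in $L^2(0,T)$, which contradicts (21).

Now fix a state $z^0$ to be controlled. By (25) and the Riesz representation theorem, there are $u\in L^2(0,T)$ and $\zeta\in L^2(0,T;\mathcal H)$, with $|u|_T+|\zeta|_T\le C\|z^0\|$, such that

$$
\langle z^0,\tilde z^0\rangle=\int_0^T\big(u\,\tilde I(0)-\langle\zeta,f\rangle\big)dt
$$

for every solution $\tilde z$ of (19) with the homogeneous conditions (4). Let $z$ be the solution driven by $u$. Then (6) gives

$$
\langle z,\tilde z\rangle(T)=\int_0^T\langle z-\zeta,f\rangle\,dt.
$$

Since $\tilde z(\cdot,T)$ and $f$ are arbitrary, $z(\cdot,T)=0$ and $z=\zeta$.

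(iii)⇒(ii). Take $z^0=(\varphi_n,0,0,0)$ and a weak limit of its null controls. By (24), $1\le C\sqrt T\,|b_n|$, with $C$ independent of $n$.

*Convergence.* By (25) and duality, the minimal null control $u_\varepsilon$ is bounded and equals $\tilde I_\varepsilon(0)$ for a free solution $\tilde z_\varepsilon$ of bounded energy. By Lemma 7, each weak limit is a null control for (17) of the form $u=-\sum b_n\dot W_n$. It lies in the closed span of the $e^{\pm i\omega_nt}$, so by (24) it is the minimal one.

Finally, $V^0=0$ and $\varepsilon\tilde I^0_\varepsilon$ is bounded in $L^2$. Hence

$$
|u_\varepsilon|_T^2=\langle z^0,\tilde z_\varepsilon^0\rangle\to\sum_n\big(\dot w_n\dot W_n+\omega_n^2w_nW_n\big)\Big|_{t=0}=-\int_0^Tu\sum_nb_n\dot W_n\,dt=|u|_T^2.
$$

The convergence is therefore strong. ∎

The next result shows that no grading in this class gives the same conclusion for the wiring (3).

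**Theorem 9.** *Consider a graded beam with $\gamma(L)\neq0$. There is a sequence $\varepsilon\to0$ along which (2), (3) has a mode with $I(L)\equiv0$. No voltage acts on this mode.*

*Proof.* Treat $\omega$ and $\nu=\varepsilon\omega$ as independent parameters, with $\nu$ in a compact subset of $(0,\infty)$. With $\bar p=p-\gamma w$, the mode equations are

$$
\begin{aligned}
w'&=P/\alpha_1,& P'&=-\omega^2\rho w+\gamma'V-\gamma\nu^2m(\bar p+\gamma w),\\
\bar p'&=V/\beta-\gamma'w,& V'&=-\nu^2m(\bar p+\gamma w).
\end{aligned}
$$

At $x=L$ prescribe $w=1$, $P=V=0$ and $\bar p=-\gamma(L)$. Then $N(L)=V(L)=p(L)=0$. It remains to arrange $w(0)=\bar p(0)=0$.

For the uncoupled system $w'=P/\alpha_1$, $P'=-\omega^2\rho w$, the quantity $\rho w^2+P^2/(\alpha_1\omega^2)$ changes only through the variation of the coefficients. Its propagator in the variables $(w,P/\omega)$ is thus uniformly bounded in both directions. By Grönwall's inequality, $(w,P/\omega,\bar p,V)$ is bounded and $w=w_e+O(1/\omega)$, where $w_e$ is the uncoupled solution.

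Since $\rho w=-N'/\omega^2$ and $N=O(\omega)$, integrals of $\rho w$ over subintervals are $O(1/\omega)$. Approximation by step functions gives $\int_x^Lhw\to0$ uniformly, for each $h\in L^1$. As $\omega\to\infty$, the pair $(\bar p,V)$ therefore converges, uniformly in $\nu$, to the solution of

$$
\bar p'=V/\beta,\qquad V'=-\nu^2m\bar p,\qquad(\bar p,V)(L)=(-\gamma(L),0).
$$

By Sturm–Liouville theory, the limiting $\bar p(0)$ has opposite signs at two values $0<\nu_-<\nu_+$. Likewise, let $\omega_-<\omega_+$ be consecutive frequencies at which the uncoupled solution has $P(0)=0$. There the values $w_e(0)$ have opposite signs and are bounded away from zero.

For large $\omega_-$, the Poincaré–Miranda theorem gives a common zero of $w(0)$ and $\bar p(0)$ in $[\omega_-,\omega_+]\times[\nu_-,\nu_+]$. The corresponding $\varepsilon=\nu/\omega$ tends to zero. The last assertion follows from (6). ∎

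## IV. Output Feedback with One Actuator and One Sensor

In this section the graded beam is fixed, and constants may depend on $\mu$.

**Lemma 10.** *If (8) holds and $\theta\neq0$, then all free solutions satisfy $\|z^0\|\le C|y|_T$.*

*Proof.* By Lemma 12, the eigenvalues $i\Omega_n$ are simple and $(e^{i\Omega_nt})$ is a Riesz sequence in $L^2(0,T)$. The conjugation

$$
\mathcal C(v,I,N,V)=(\overline v,\overline I,-\overline N,-\overline V)
$$

preserves each eigenspace. The normalized eigenfunctions may thus be chosen with $v_n$ real and $V_n$ imaginary. Then

$$
|v_n(L)+\theta V_n(L)|^2=|v_n(L)|^2+\theta^2|V_n(L)|^2.
$$

Since $N_n(L)=I_n(L)=0$, Lemma 5 with $x'=L$ bounds this below, uniformly in $n$. Expanding $y$ in the exponentials proves the claim. ∎

**Theorem 11.** *Suppose that the graded beam (2), (4) is exactly controllable in some time. This includes homogeneous beams satisfying (11), and beams satisfying Theorem 8(ii) with $\varepsilon$ small. Let $k,\ell>0$ and $\theta\ne0$. Then (7) gives exponential stability. So does the non-collocated controller (9): for some $C,\sigma>0$,*

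$$
\|z(\cdot,t)\|+\|\hat z(\cdot,t)\|\le Ce^{-\sigma t}\big(\|z^0\|+\|\hat z^0\|\big).
$$

*Proof.* Under (7), the solution is the sum of a free solution and the response to the input $kI(0)$. By Lemma 12 and (8), $\|z^0\|\le C|I(0)|_T$. Lemma 1 then gives $\|z(\cdot,T)\|\le r\|z^0\|$ for some $r<1$.

Similarly, $e$ is the sum of a free solution and the response to the tip inputs in (10). Lemmas 10 and 12 give $\|e^0\|\le C|e_y|_T$. Since $\dot E_e=-\ell e_y^2$, the error decays exponentially, and

$$
\int_t^\infty e_y^2\le E_e(t)/\ell.
$$

The observer is the resistor loop driven at the tip by $e_y$. Therefore

$$
\|\hat z(\cdot,(j+1)T)\|\le r\|\hat z(\cdot,jT)\|+C\|e(\cdot,jT)\|.
$$

Lemma 12 covers intermediate times. Thus $\hat z$ and $z=\hat z-e$ decay exponentially. ∎

## V. Well-posedness

This section uses only (6) and the trace bound (20), applied with $\varepsilon=1$ and $m=\mu$.

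**Lemma 12.** *Fix a graded beam, $k\ge0$ and $T>0$. Let $z^0\in\mathcal H$, $f\in L^2(0,T;\mathcal H)$ and $u,d_1,d_2\in L^2(0,T)$. Equation (19), with*

$$
v(0)=0,\quad V(0)=kI(0)+u,\quad N(L)=d_1,\quad I(L)=d_2,
$$

*has a unique solution in $C([0,T];\mathcal H)$, and*

$$
\sup_t\|z(\cdot,t)\|+\sup_x|z(x,\cdot)|_T\le C\big(\|z^0\|+|f|_T+|(u,d_1,d_2)|_T\big).
$$

*The error system (10) generates a contraction semigroup. If (8) holds, the eigenvalues $i\Omega_n$ of the free beam are simple, and $(e^{i\Omega_nt})$ is a Riesz sequence: $|\sum a_ne^{i\Omega_nt}|_T^2$ is comparable to $\sum|a_n|^2$.*

*Proof.* With the homogeneous conditions above, or with (10), the operator $H^{-1}J\partial_x$ is dissipative. No nonzero constant vector satisfies its four boundary conditions, so it has a compact inverse. By the Lumer–Phillips theorem it generates a contraction semigroup. For the free beam it is skew-adjoint, and (20) gives the trace estimate.

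Next take $z^0=0$, with inputs that are smooth and compactly supported in time. Lifting the boundary data gives a solution that is smooth in time and vanishes for $t\le0$. Estimate (20) bounds its traces by its largest norm and by $|f|_T$. The energy identity bounds its squared norm by

$$
C|(u,d_1,d_2)|_T\sup_x|z(x,\cdot)|_T+C|f|_T\sup_t\|z(\cdot,t)\|.
$$

Together these give the estimate, which extends by density along with (6).

The semigroup solutions for $k>0$ and for (10) have square-integrable feedback signals, by their energy identities. They are therefore solutions of the problem with $k=0$ and $L^2$ inputs, so they have the stated traces. Uniqueness follows by testing against smooth solutions of the adjoint problem.

Finally, under (8) no eigenfunction has $I(0)=0$, so the eigenvalues are simple. By (8) and the trace estimate, $|I(0)|_T$ is comparable to $\|z^0\|$. Apply this first to each normalized eigenfunction and then to their linear combinations. This gives the Riesz property. ∎

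In particular, the loop (2), (4), (9) is well posed, since it is a cascade from $e$ to $\hat z$.

## VI. Model Reduction

Let $0=x_0<\dots<x_n=L$ be any mesh. Put $h_j=x_{j+1}-x_j$, and let the subscript $j+\frac12$ denote the average of two neighboring nodal values. For a homogeneous beam, discretize (2) by

$$
H\dot z_{j+\frac12}=J\,\frac{z_{j+1}-z_j}{h_j},\qquad E_h=\frac12\sum_jh_j\,z_{j+\frac12}\cdot Hz_{j+\frac12}, \tag{26}
$$

and impose the boundary conditions on $z_0$ and $z_n$. On a uniform mesh, eliminating $N$ and $V$ gives the interior equations of the order-reduced scheme in [6], [15].

No nonzero sequence $(-1)^jz_0$ satisfies (4), (7) or (10). The midpoint values and boundary data thus determine the nodal values, and each closed loop is an ODE for the midpoint values.

**Theorem 13.** *Consider a homogeneous beam satisfying (11), and let $k,\ell>0$ and $\theta\neq0$. There are $C,\sigma>0$, independent of the mesh, such that the discrete loop with (7) satisfies $E_h(t)\le Ce^{-\sigma t}E_h(0)$. The same bound holds for the total energy of the loop with (9), when beam and observer are discretized on the same mesh.*

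*Proof.* *Step 1: the Lyapunov function.* If $S$ and $SB$ are symmetric, then

$$
h_j\frac{d}{dt}\big(z_{j+\frac12}\cdot SBz_{j+\frac12}\big)=z_{j+1}\cdot Sz_{j+1}-z_j\cdot Sz_j.
$$

Define $\psi_1$ and $\psi_2$ by midpoint sums. The identities for $\dot E$ and $\dot\psi_1$ are then unchanged. With $\mathcal E_j=\frac12z_j\cdot Hz_j$, summation by parts and convexity give

$$
\dot\psi_2=L\mathcal E_n-\sum_jh_j\frac{\mathcal E_j+\mathcal E_{j+1}}2\le L\mathcal E_n-E_h.
$$

Lemma 3 therefore holds with the same constants, which proves the claim for (7). For the observer, (15) holds with $d^2=\ell^2(1+\theta^2)e_y^2$, and $\int_t^\infty e_y^2\le E_{e,h}(t)/\ell$. It remains to prove uniform decay of the discrete error.

*Step 2: a boundary problem on the torus.* Let $\Pi_j^\pm$ be the $H$-orthogonal spectral projections of $B$ for the eigenvalues $\pm1/c_j$. The matrices

$$
\mathbb T(\vartheta)=\sum_{j=1}^2\big(e^{i\vartheta_j}\Pi_j^++e^{-i\vartheta_j}\Pi_j^-\big),\qquad\vartheta\in(\mathbb R/2\pi\mathbb Z)^2,
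$$

form a compact group. They commute with $\mathcal C$, because $\mathcal CB\mathcal C=-B$. They preserve the Hermitian forms of $H$, $J=HB^{-1}$ and $Q=HB^{-2}-\lambda H$.

Suppose that $\Phi\in\mathbb C^4$ satisfies the clamp conditions of (10) and that $\mathbb T\Phi$ satisfies the tip conditions. Conservation of the form $J$ gives $y=0$, and hence $N=I=0$, at the tip. So $\Phi$ lies in

$$
\mathcal K=\{\Phi:\ v=V=0\text{ in }\Phi,\ \ N=I=0\text{ in }\mathbb T\Phi\}.
$$

By Lemma 2 and conservation of $Q$, an element of $\mathcal K$ with zero $I$-component vanishes. Thus $\dim\mathcal K\le1$. Since $\mathcal K$ is $\mathcal C$-invariant, we may take $v$ real and $V$ imaginary at the tip. Then $y=0$ forces $\mathbb T\Phi=0$.

The four boundary conditions therefore define an invertible linear map of $\Phi$ for every $\vartheta$. By compactness, the inverses are uniformly bounded.

*Step 3: the resolvent.* The resolvent equation of the discrete error system at $i\omega$ is

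$$
e_{j+1}=\Big(1-\frac{i\omega h_j}2B\Big)^{-1}\Big[\Big(1+\frac{i\omega h_j}2B\Big)e_j-h_jBf_j\Big].
$$

The matrix multiplying $e_j$ is some $\mathbb T(\vartheta)$, and the inverse factor is an $H$-contraction. Hence $e_j=\mathbb T_je_0+O(\|f\|_h)$, where $\mathbb T_j$ belongs to the group and $\|\cdot\|_h$ is the discrete energy norm. Step 2 gives $|e_0|\le C\|f\|_h$. The resolvents are thus bounded on $i\mathbb R$, uniformly in the mesh.

A contraction semigroup on a Hilbert space whose resolvent is bounded on $i\mathbb R$ is exponentially stable [17]. If decay were not uniform, then for each integer $j$ some mesh would have a propagator of norm at least $1/2$ at time $j$. The direct sum of these systems would contradict that theorem. ∎

## VII. Conclusion & Future Work

The two wirings of a piezoelectric cantilever have the same electrostatic model, but the fully dynamic theory separates them. Suppose that the electrostatic model of a graded beam is exactly controllable. With the leads at the free end, controllability is lost for arbitrarily small permeabilities. With the leads at the clamp, it persists for all small permeabilities at bounded cost, and no mechanical actuator is needed for exponential stability.

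The uniformity in $\mu$ proved here concerns the control cost, not the decay rates of (7) or (9). The observer uses the exact material coefficients. Theorem 13 concerns the discretized loop and does not assert that a discretized observer stabilizes the PDE. Natural next steps are to treat jumps in $\gamma$, as in stacks of different ceramics, and to include bending in multi-layer beams.
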